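# How Much Compression Is Free in Federated Reinforcement Learning with a Generative Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated reinforcement learning (FedRL) saves communication in two ways: agents pool several samples before sending anything, and they compress what they send. We ask how much compression is *free*, in the sense that it leaves the minimax sample complexity unchanged. Let $H$ be the effective horizon and $d$ the size of the $Q$-table. Suppose that each agent holds $K\le H$ samples per entry and uploads $B$ bits in total. We prove that, up to logarithmic factors,
$$\frac{H^3}{K\epsilon^2}+\frac dB\cdot\frac{H^{7/3}}{K^{1/3}\epsilon^2}$$
agents are necessary and sufficient to evaluate a policy to accuracy $\epsilon$ in the $\ell_\infty$-norm. The free compression ratio is therefore $(H/K)^{2/3}$. The upper bound uses memoryless unbiased compression, while the lower bound covers all interactive protocols, including those with error feedback. We also show that the best entrywise sparsifier preserves the worst-case variance only up to the ratio $(H/K)^{1/2}$, and that at most a logarithmic ratio is free when the goal is a near-optimal policy.

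**Keywords:** Federated Reinforcement Learning · Communication Efficiency · Direct Compression · Minimax Lower Bounds

## 1 Introduction

Reinforcement learning (RL) needs many samples. Consider a discounted problem with $d$ state-action pairs and horizon $H=1/(1-\gamma)$. Given a generative model, about $H^3/\epsilon^2$ samples per pair are needed both to evaluate a policy and to find an $\epsilon$-optimal one [2, 4, 15]. FedRL divides this work among agents. If each holds $K$ samples per pair and communication is unlimited, the number of agents needed is about
$$I_0=\frac{H^3}{K\epsilon^2}.$$

Uploading a full table is expensive. Beikmohammadi, Khirirat and Magnússon [6] therefore proposed CompFedRL, in which each agent runs $K$ local epochs and sends a compressed update. Their bound for unbiased compression has a term that grows with the compression ratio. It also has a term of at least $2\gamma/(1-\gamma)$, so it does not determine what compression really costs. This raises a basic question: **how large can the compression ratio $d/B$ be before more than about $I_0$ agents are needed?**

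There are two natural guesses. In distributed estimation of a dense mean vector no compression is free [5], which suggests the ratio $1$. In the classical hard instance for RL [4], a state is left with probability about $1/H$. An agent then sees a move in only a $K/H$ fraction of the entries, which suggests the ratio $H/K$. For policy evaluation, both guesses are wrong.

**Contributions.**

- **GreenComp.** In Section 4 we give an algorithm that weights each entry of an update by its discounted number of returns. It samples large entries directly and small entries through a multiscale factorization that exists for every Markov chain.
- **A two-thirds law.** Theorems 1 and 2 determine the number of agents needed for policy evaluation, up to logarithms. Corollary 1 extends the upper bound to $Q^\star$ under an action gap.
- **Two separations.** Theorem 3 determines what the Sparsified operator of [6] can achieve with the best sampling probabilities. Theorem 4 shows that policy learning is polynomially harder than evaluation under a bit budget.

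The table summarizes the results for $K\le H$, omitting logarithms.

| Setting | Free ratio | Cost at $K=1$ |
|---|---|---|
| Evaluation, any protocol | $(H/K)^{2/3}$ | $(H^3+H^{7/3}d/B)/\epsilon^2$ agents |
| Evaluation, best $k$-entry sparsifier | $(H/K)^{1/2}$ | variance $H^3+H^{5/2}d/k$ |
| Policy learning, any protocol | $1$ | $(H^3+H^{3}d/B)/\epsilon^2$ agents |

## 2 Related Work

### 2.1 Single-agent RL Algorithms

The rate $H^3/\epsilon^2$ rests on a law of total variance [4]. We use that law together with a first-moment bound, which is a discrete form of Tanaka's local-time formula. Halving the error in epochs is standard in variance-reduced methods [15]. Using an approximate model as a preconditioner is the idea of operator splitting value iteration [12].

### 2.2 Distributed and Federated RL Algorithms

Woo et al. [17] proved a linear speedup for federated $Q$-learning. Salgia and Chi [13] attain the minimax sample complexity for $Q^\star$ with $\widetilde O(dH)$ bits per agent, and prove a matching bound for a class of intermittent-averaging algorithms. Mitra et al. [11] show that TD learning with error feedback retains a linear speedup with few bits *per round*. Maity and Mitra study adaptive quantization for TD learning [10] and median-of-means aggregation [9], which we also use. Ziomek et al. [18] give bit lower bounds for distributed offline RL with linear models. To our knowledge, no earlier work determines the horizon dependence when an agent's *total* budget is below one bit per entry.

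### 2.3 Communication-Efficient Learning Algorithms

Unbiased rounding and magnitude-proportional sampling appear in QSGD [3] and ATOMO [16], and the latter also sparsifies in a transformed domain. Our factorization is an analogue, for arbitrary Markov chains, of the binary-tree decomposition of prefix sums [7]. Multiscale representations of the Green matrix were used for fast computation in [8]. Our information inequality (Lemma 5) adapts the method of [1, 5], and the planted-action prior in Theorem 4 follows the hide-and-seek problem of [14].

### 2.4 Notation

We write $[d]=\{1,\dots,d\}$. The symbols $\mathrm{Id}$, $\mathbf 1$ and $e_j$ denote the identity matrix, the all-ones vector and a basis vector. Inequalities between vectors or matrices are entrywise. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\widetilde O$ hides powers of $\log(dHK/(\epsilon\delta))$.

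## 3 Preliminaries and Background

### 3.1 Discounted MDP

Consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with known rewards in $[-1,1]$ and $\gamma\in[1/2,1)$. Put $d=|\mathcal S||\mathcal A|$ and $H=1/(1-\gamma)$. The functions $V^\pi,Q^\pi,V^\star,Q^\star$ have their usual meanings and are bounded by $H$ in absolute value. A policy is $\epsilon$-optimal if $V^\pi\ge V^\star-\epsilon\mathbf 1$.

### 3.2 Policy Evaluation and the Green Matrix

A fixed policy $\pi$ induces a Markov chain on the $d$ state-action pairs. When discussing evaluation, we write $P$ for its $d\times d$ transition matrix and $Q$ for $Q^\pi$, so that $Q=r+\gamma PQ$. Define
$$G=(\mathrm{Id}-\gamma P)^{-1},\qquad F_{lj}=G_{lj}/G_{jj},\qquad \Delta(j,l)=r_j+\gamma Q_l-Q_j .$$
The Green matrix $G$ is nonnegative with row sums $H$. The entry $F_{lj}$ is the expected discount at the first visit to $j$ from $l$, so $0\le F_{lj}\le 1=F_{jj}$. The temporal difference $\Delta(j,l)$ has mean zero when $l\sim P(j,\cdot)$, and $|\Delta|\le 2H$.

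### 3.3 FedRL with a Generative Model

**Definition 1 ($(I,K,B)$-protocol).** Each of $I$ agents holds $K$ next-state samples for every state-action pair, all independent. The server may broadcast anything, and it repeatedly asks an agent of its choice for one bit. The bit may depend on the agent's samples and on all earlier communication. All parties may randomize. No agent sends more than $B$ bits, and the server outputs the answer.

As in [6], only uploads are charged. A run of CompFedRL with $T$ rounds and $B$-bit messages is an $(I,KT,BT)$-protocol. With direct compression, its agents retain nothing between rounds, so it is also an $(IT,K,B)$-protocol.

To treat all $K\ge1$ at once, set
$$\kappa=\max\{1,H/K\}^{1/3},\qquad u=\min\{1,H/K\}^{1/2}.$$
Then $u^2\kappa^3=H/K$ and $I_0=H^2u^2\kappa^3/\epsilon^2$. In the main case $K\le H$, we have $u=1$.

## 4 GreenComp

Each epoch of the algorithm has two rounds. In the first, the server builds a rough model $\widehat P$. In the second, agents upload compressed Bellman residuals, and the rough model determines the compressor. Hats denote quantities computed from $\widehat P$. An agent samples the chain on pairs by appending an independent action from $\pi$ to each next-state sample.

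Given an accuracy $\epsilon$, a failure probability $\delta$ and an integer $k\ge1$, put
$$T=\lceil\log_2(H/\epsilon)\rceil,\qquad L=\log(9dT/\delta),\qquad J=\lceil\log_2d\rceil+2,$$
$$N_0=\lceil32H^2L\rceil,\qquad N_1=\Big\lceil2^{16}I_0\Big(1+\frac{J^2d}{k\kappa^2}\Big)\Big\rceil,\qquad N_2=2\lceil4L\rceil+1 .$$

**Algorithm 1 (GreenComp).** Set $\overline Q_0=0$. For $t=0,\dots,T-1$, let $D=H2^{-t}$ and $\Lambda=4H(u+D)$, and do the following.

1. Each of $N_0\lceil d/k\rceil$ unused agents uploads one raw sample for each of at most $k$ assigned pairs, so that every pair receives $N_0$ samples. The server broadcasts the empirical matrix $\widehat P$ and the table $\overline Q_t$.
2. Each of $N_1N_2$ unused agents computes $v=r+\gamma P_K\overline Q_t-\overline Q_t$, where $P_K$ is its own empirical transition matrix. It compresses $v$ by Definition 2, and the server decodes a vector $h$.
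3. The server averages the vectors $h$ in $N_2$ groups of size $N_1$ and adds the entrywise median of these averages to $\overline Q_t$. Clipping the result to $[-H,H]^d$ gives $\overline Q_{t+1}$.

Every agent speaks once, so one physical agent with fresh samples can play many roles.

### 4.1 The Compression Operator

The operator rests on two facts. The first says that a pair which is revisited often has a small mean absolute temporal difference. The second inequality below is a perturbed form of the total variance bound of [4].

**Lemma 1.** Let $\widehat P$ be a stochastic matrix with $|\sum_l\widehat P_{jl}\Delta(j,l)|\le1$ for all $j$. Put $\hat\mu_j=\sum_l\widehat P_{jl}|\Delta(j,l)|$ and $\hat\sigma_j^2=\sum_l\widehat P_{jl}\Delta(j,l)^2$. Then
$$\max_j\widehat G_{jj}\hat\mu_j\le3H,\qquad \max_l\sum_j\widehat G_{lj}\hat\sigma_j^2\le4H^2 .$$

The second fact splits $F$ into logarithmically many scales. It needs no reversibility or mixing assumption.

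**Lemma 2.** For every stochastic matrix, one can compute nonnegative $d\times d$ matrices $U_n,Z_n$ and numbers $\tau_n\in(0,1]$ such that $F=\sum_{n=1}^JU_nZ_n$ and:

1. $U_n$ has entries at most $\tau_n$ and row sums at most $1$;
2. $Z_n\le F$, and $Z_n$ has row sums at most $2/\tau_n$.

Let $\langle x\rangle$ denote unbiased random rounding of $x$ to an adjacent multiple of $\Lambda$, and let $U_n,Z_n$ be the factors of $\widehat F$.

**Definition 2 (Compression operator).** Put $w_j=\widehat G_{jj}v_j$. Write $w=y+z$, where $y$ keeps the entries with $|w_j|>\kappa\Lambda$ and $z$ keeps the others. Repeat the following $k$ times independently.

1. Draw $j$ with probability $|y_j|/\|y\|_1$. Send $j$ and $a_1=\langle\operatorname{sign}(y_j)\|y\|_1\rangle$. If $y=0$, send $j=1$ and $a_1=0$.
2. Draw $(n,q)$ uniformly from $[J]\times[d]$. Send $(n,q)$ and $a_2=\langle(Z_nz)_q\rangle$.

The server decodes each repetition as $a_1\widehat Fe_j+Jd\,a_2U_ne_q$ and lets $h$ be the average of these $k$ vectors.

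The operator is unbiased for the preconditioned update, because $\mathbf E[h\mid v]=\widehat Fy+\widehat Fz=\widehat Gv$. Both rounded quantities have magnitude at most $\|w\|_1\le2dH^2$, and $\Lambda\ge4Hu$. A message therefore takes $O(k\log(dHK))$ bits.

The threshold explains the exponent. For $K\le H$, the proof bounds the variance due to small entries by about $\kappa\Lambda^2d/k$, and that due to large entries by about $\sqrt{H/(K\kappa)}\,\Lambda^2d/k$. These balance at $\kappa^3=H/K$.

## 5 Convergence Analysis

All proofs are in Appendix A.

### 5.1 Policy Evaluation with GreenComp

**Theorem 1.** Let $0<\epsilon\le u$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies $\|\overline Q_T-Q^\pi\|_\infty\le\epsilon$. It uses $2T$ rounds and at most $CTL\,I_0\big(1+J^2d/(k\kappa^2)\big)$ agents. Hence, for every $B\ge C\log(dHK)$, it gives an $(I,K,B)$-protocol with
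$$I=\widetilde O\left(\frac{H^3}{K\epsilon^2}\Big(1+\frac{d}{B\kappa^2}\Big)\right).$$

*Discussions on Theorem 1:* For $K\le H$, the minimax sample complexity is attained with $\widetilde O(1+d(K/H)^{2/3})$ bits per agent. The transition matrix may be dense and is not known in advance. Local pooling and compression also overlap. Multiplying $K$ by $8$ divides the number of messages by $8$, but it multiplies the required message length by $4$.

The same rate holds for $Q^\star$, after a cost that does not depend on $\epsilon$.

**Corollary 1.** Suppose that every nonzero gap $V^\star(s)-Q^\star(s,a)$ is at least a known $g\in(0,1]$. Under the conditions of Theorem 1, $Q^\star$ can be estimated to accuracy $\epsilon$ with probability $1-2\delta$, using $\widetilde O((1+d/B)H^3/g^2)$ additional agents.

### 5.2 A Matching Lower Bound

**Theorem 2.** Let $d\ge4$, $B\ge1$ and $0<\epsilon\le cu^2$. Suppose that an $(I,K,B)$-protocol estimates $Q$ to $\ell_\infty$-accuracy $\epsilon$ with probability at least $3/4$ on every MDP with $d$ states and one action. Then
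$$I\ge c\,\frac{H^3}{K\epsilon^2}\Big(1+\frac{d}{B\kappa^2\log d}\Big).$$

*Discussions on Theorem 2:* Together, Theorems 1 and 2 show that the free ratio is $\kappa^2$ up to logarithms. Since Definition 1 allows arbitrary memory, error feedback cannot improve this trade-off between total samples and total bits. With one action, $Q=Q^\star$ and there are no nonzero gaps, so the bound also applies to the problem in Corollary 1.

The hard instance consists of slow random walks on rings of length about $\kappa$. For $K\le H$, an agent sees a constant expected number of moves in each ring, which leaves it little to aggregate.

### 5.3 Policy Evaluation with Sparsified-$k$

The Sparsified operator of [6] sends $\mathcal C(v)_j=v_j\xi_j/p_j$, where the $\xi_j\sim\mathrm{Bernoulli}(p_j)$ are independent given $v$, and $\sum_jp_j\le k$. We allow $p$ to depend on both $v$ and the MDP, provided that $p_j>0$ whenever $v_j\ne0$. We read $0/0$ as $0$.

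An error $\zeta$ in the averaged update moves the fixed point by $G\zeta$. We therefore measure a sparsifier by the variance that it produces at the solution:
$$\Sigma^2(p)=\max_l\operatorname{Var}\big((G\,\mathcal C(v))_l\big),\qquad v=r+\gamma P_KQ-Q .$$

**Theorem 3.** Let $K\le H$, $k\ge1$ and $d\ge4\sqrt{H/K}$. Up to absolute constants,
$$\sup_{P,r}\ \inf_p\ \Sigma^2(p)\ \asymp\ \frac{H^3}{K}\Big(1+\frac dk\sqrt{\frac KH}\Big).$$
The upper bound is attained by $p_j=\min\{1,\ kG_{jj}|v_j|/\sum_lG_{ll}|v_l|\}$.

*Discussions on Theorem 3:* Uniform probabilities multiply the variance by exactly $d/k$. Weighting by $G_{jj}$ gains up to a factor $\sqrt{H/K}$ in the worst case, and no other weighting gains more. The remaining factor $(H/K)^{1/6}$ in Theorem 1 comes from combining entries before sampling them.

### 5.4 Policy Learning

**Theorem 4.** Let $|\mathcal A|\ge2$, $|\mathcal S|\ge4\kappa^{3/2}$, $B\ge1$ and $0<\epsilon\le cu^2$. Suppose that an $(I,K,B)$-protocol outputs an $\epsilon$-optimal stationary policy with probability at least $3/4$ on every MDP of this size. Then
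$$I\ge c\,\frac{H^3}{K\epsilon^2}\Big(1+\frac{d}{B\log d}\Big).$$

*Discussions on Theorem 4:* For $K=1$, forwarding raw samples and planning in the empirical MDP [2] matches this bound up to logarithms. When bits are scarce, policy learning then needs about $H^{2/3}$ times more agents than evaluation, although the two tasks have the same centralized complexity. Errors at different states can cancel in a value estimate, whereas losses from wrong actions accumulate.

## 6 Conclusion

For federated policy evaluation, compression is free up to the ratio $(H/K)^{2/3}$, and its cost grows linearly beyond that ratio. The corresponding exponent is $1/2$ for the variance of entrywise sparsification and $0$ for policy learning.

GreenComp relies on broadcasting a rough model, and we have not optimized its downlink or computational cost. We also leave open the estimation of $Q^\star$ without a gap assumption. At $K=1$, Theorem 2 and the forwarding of raw samples [4] place its horizon exponent in the bit-limited regime between $7/3$ and $3$.

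## A Proof of Main Results

### A.1 Useful lemmas

**Proof of Lemma 1.** Fix $j$ and put $\phi_q=|Q_q-Q_j|$. For all $q,l$,
$$\gamma(Q_l-Q_j)=\Delta(q,l)+(Q_q-Q_j)+\big((1-\gamma)Q_j-r_q\big),$$
and the last bracket has magnitude at most $2$. Averaging over $l\sim\widehat P(q,\cdot)$ and using Jensen's inequality gives $\gamma(\widehat P\phi)_q\ge\phi_q-3$. For $q=j$, taking absolute values before averaging gives $\gamma(\widehat P\phi)_j\ge\hat\mu_j-2$. Since $\phi_j=0$,
$$(\mathrm{Id}-\gamma\widehat P)\phi\le3\cdot\mathbf 1-\hat\mu_je_j .$$
Multiplying by $\widehat G\ge0$ and reading row $j$ yields $0\le3H-\widehat G_{jj}\hat\mu_j$.

Next, $\gamma Q_l=\Delta(q,l)+(Q_q-r_q)$, and $|Q_q-r_q|\le H$. Let $Q^2$ be the entrywise square. Squaring and averaging gives
$$\gamma(\widehat PQ^2)_q\ge\gamma^2(\widehat PQ^2)_q\ge\hat\sigma_q^2-2H+(Q_q-r_q)^2\ge\hat\sigma_q^2+Q_q^2-4H .$$
Thus $\hat\sigma^2\le4H\mathbf 1-(\mathrm{Id}-\gamma\widehat P)Q^2$. Multiplying by $\widehat G$ completes the proof. ∎

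**Proof of Lemma 2.** Let $W=\operatorname{diag}(1/G_{jj})$, and for $\tau\ge0$ define
$$X_\tau=(\mathrm{Id}-\gamma P+\tau W)^{-1}W .$$
The inverse exists and is nonnegative, by the Neumann series for $\gamma(\mathrm{Id}+\tau W)^{-1}P$. We have $X_0=F$, and the resolvent identity reads
$$X_{\tau'}-X_\tau=(\tau-\tau')X_\tau X_{\tau'} .\tag{1}$$
In particular, $0\le X_\tau\le F$. Also $(\mathrm{Id}-\gamma P+\tau W)\mathbf 1\ge\tau W\mathbf 1$, so $\tau X_\tau\mathbf 1\le\mathbf 1$.

For $n\le J-1$, let $\tau_n=2^{1-n}$. Let $\tau_n'=\tau_n/2$ for $n<J-1$, and let $\tau'_{J-1}=0$. Define
$$U_n=(\tau_n-\tau_n')X_{\tau_n},\qquad Z_n=X_{\tau_n'} .$$
Finally, let $\tau_J=1$, $U_J=X_1$ and $Z_J=\mathrm{Id}$. By (1), the sum $\sum_nU_nZ_n$ telescopes to $X_0$. The row sums of $Z_{J-1}=F$ are at most $d\le1/\tau_{J-1}$. All remaining bounds follow from $X_\tau\le F$, $\tau X_\tau\mathbf 1\le\mathbf 1$ and $\mathrm{Id}\le F$. ∎

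The next two lemmas concern one epoch. Expectations are over a fresh agent, with $\overline Q_t$ and $\widehat P$ held fixed.

**Lemma 3.** Suppose that $\|\overline Q_t-Q\|_\infty\le D$. With probability at least $1-8de^{-L}$ over $\widehat P$,
$$\|\overline Q_t+\widehat G\,\mathbf Ev-Q\|_\infty\le D/4,\tag{2}$$
and for all $l$,
$$\mathbf E|w_l|\le\Lambda,\qquad\sum_j\widehat F_{lj}|\mathbf Ew_j|\le\Lambda,\tag{3}$$
$$\sum_j\widehat F_{lj}^2\,\mathbf Ew_j^2\le\kappa^3\Lambda^2,\qquad\sum_j\widehat F_{lj}(\mathbf Ew_j^2)^{1/2}\le\kappa^{3/2}\Lambda .\tag{4}$$
These bounds also hold deterministically if $\widehat P=P$.

*Proof.* Take a function whose range has length $\rho$. By Hoeffding's inequality, its means under $\widehat P(j,\cdot)$ and $P(j,\cdot)$ differ by more than $\rho/(8H)$ with probability at most $2e^{-L}$. For each $j$, apply this to $Q-\overline Q_t$, $\Delta(j,\cdot)$, $|\Delta(j,\cdot)|$ and $\Delta(j,\cdot)^2$. With the stated probability, the respective deviations are at most $D/(4H)$, $1/4$, $1/4$ and $H/2$. If $\widehat P=P$, they vanish.

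Since $\mathbf Ev=(\mathrm{Id}-\gamma P)(Q-\overline Q_t)$, the vector in (2) equals $\gamma\widehat G(\widehat P-P)(Q-\overline Q_t)$. This proves (2).

Let $\mu_j$ and $\sigma_j^2$ be the moments of Lemma 1 under $P$. That lemma and the deviation bounds give
$$\widehat G_{jj}\mu_j\le4H,\qquad\sum_j\widehat G_{lj}\sigma_j^2\le5H^2 .$$
Each $v_j$ is an average of $K$ independent copies of the centered variable $\Delta(j,\cdot)$, plus a term of magnitude at most $2D$. Therefore
$$\sum_j\widehat G_{lj}\mathbf Ev_j^2\le\frac{10H^2}{K}+8HD^2=H(10u^2\kappa^3+8D^2)\le\frac{\kappa^3\Lambda^2}{H}.$$
Now $\widehat F_{lj}w_j=\widehat G_{lj}v_j$. The first part of (4) follows from $\widehat G_{lj}\le H$, and the second from Cauchy–Schwarz and $\sum_j\widehat G_{lj}=H$.

If $K\le H$, then $\mathbf E|w_l|\le\widehat G_{ll}(\mu_l+2D)\le\Lambda$. If $K>H$, then $\kappa=1$, and the same bound follows from (4) because $\widehat F_{ll}=1$. Finally, $\sum_j\widehat G_{lj}|\mathbf Ev_j|\le2HD\le\Lambda$. ∎

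**Lemma 4.** If (3) and (4) hold, then for all $l$,
$$\operatorname{Var}(h_l)\le15\kappa^3\Lambda^2\Big(1+\frac{J^2d}{k\kappa^2}\Big).$$

*Proof.* The coordinates of $w$ are independent. Markov's inequality gives $\Pr(|w_j|>\kappa\Lambda)\le1/\kappa$, so Cauchy–Schwarz gives $\mathbf E|y_j|\le(\mathbf Ew_j^2/\kappa)^{1/2}$. Using (3), (4) and $z=w-y$, we obtain
$$\sum_j\widehat F_{lj}\mathbf E|y_j|\le\kappa\Lambda,\qquad\sum_j\widehat F_{lj}|\mathbf Ez_j|\le2\kappa\Lambda .\tag{5}$$
Let $Y'$ and $Y''$ be the $l$-th coordinates of the two summands in one decoded repetition. Rounding adds at most $\Lambda^2$ to the second moments of $a_1$ and $a_2$.

*Large entries.* By independence, $\mathbf E[\|y\|_1|y_j|]\le\mathbf Ew_j^2+d\Lambda\,\mathbf E|y_j|$. Hence (4) and (5) give
$$\mathbf EY'^2\le\sum_j\widehat F_{lj}^2\,\mathbf E[\|y\|_1|y_j|]+\Lambda^2\le(\kappa^3+2d\kappa)\Lambda^2 .$$

*Small entries.* We have $\mathbf Ez_j^2\le\kappa\Lambda\,\mathbf E|w_j|\le\kappa\Lambda^2$. By independence and Lemma 2,
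$$\operatorname{Var}((Z_nz)_q)\le2\kappa\Lambda^2/\tau_n .$$
The mean of $(Z_nz)_q$ has magnitude at most $2\Lambda/\tau_n$, by the bound on row sums. It also has magnitude at most $2\kappa\Lambda$, by (5) and $Z_n\le\widehat F$. Its square is thus at most $4\kappa\Lambda^2/\tau_n$, and
$$\mathbf E\langle(Z_nz)_q\rangle^2\le7\kappa\Lambda^2/\tau_n .$$
Since $\sum_q(U_n)_{lq}^2\le\tau_n$,
$$\mathbf EY''^2=Jd\sum_{n,q}(U_n)_{lq}^2\,\mathbf E\langle(Z_nz)_q\rangle^2\le7J^2d\kappa\Lambda^2 .$$

The repetitions are independent given $w$, so
$$\operatorname{Var}(h_l)\le\operatorname{Var}((\widehat Fw)_l)+\frac{2\mathbf EY'^2+2\mathbf EY''^2}{k}\le3\kappa^3\Lambda^2+\frac{(4+14J^2)d\kappa\Lambda^2}{k}.$$
The claim follows because $J\ge2$. ∎

The lower bounds reduce to the following experiment. There are $M$ coins, with means $\theta\in\{0,\vartheta\}^M$. Agent $i$ sees $N_{iq}$ independent $\pm1$ flips of coin $q$. It also sees side information, including the counts $N_{iq}$, whose law does not depend on $\theta$. Given the side information, all flips are independent with the stated means. Each count is binomial with $\bar N$ trials and mean $\nu$.

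Let $R$ consist of all side information and all randomness of the protocol, and let $\Pi$ be the transcript of uploaded bits. Write $\mathbf P_\theta$ for the law of $(R,\Pi)$. If $\theta_q=0$, write $\theta^q=\theta+\vartheta e_q$.

**Lemma 5.** Suppose that $\bar N\vartheta\le1/2$ and that each agent sends at most $B$ bits. Then, for every $\theta$,
$$\sum_{q:\,\theta_q=0}\mathrm{KL}(\mathbf P_\theta\|\mathbf P_{\theta^q})\le8I\vartheta^2B(2\nu+\log M).$$
Moreover, each summand is at most $I\nu\vartheta^2$.

*Proof.* One flip has divergence $-\frac12\log(1-\vartheta^2)\le\vartheta^2$. The second claim follows by data processing.

For the first, work under $\theta$ and let $x_i$ collect the flips of agent $i$. For $\theta_q=0$, let $\Psi_{iq}=\prod(1+\vartheta\xi)$, where the product runs over the flips $\xi$ of coin $q$ seen by agent $i$. Then $\mathbf E[\Psi_{iq}\mid R]=1$ and $1/2\le\Psi_{iq}\le2$. Put $\psi_{iq}=\mathbf E[\Psi_{iq}\mid R,\Pi]-1$.

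Given $R$, the inputs $(x_1,\dots,x_I)$ that produce a fixed transcript form a product set. The $x_i$ therefore remain independent given $(R,\Pi)$, and
$$\frac{d\mathbf P_{\theta^q}}{d\mathbf P_\theta}=\prod_i(1+\psi_{iq}).$$
We have $\mathbf E\psi_{iq}=0$, and $-\log(1+\psi)\le-\psi+\psi^2$ for $\psi\ge-1/2$. Thus
$$\mathrm{KL}(\mathbf P_\theta\|\mathbf P_{\theta^q})\le\sum_i\mathbf E\psi_{iq}^2 .\tag{6}$$

Let $N_i^*=\max_qN_{iq}$. Changing one flip changes $\Psi_{iq}$ by at most $4\vartheta$. The bounded-differences inequality gives, for all real $\lambda_q$,
$$\log\mathbf E\Big[\exp\sum_q\lambda_q(\Psi_{iq}-1)\,\Big|\,R\Big]\le2\vartheta^2N_i^*\sum_q\lambda_q^2 .$$
Applying the Donsker–Varadhan formula and optimizing over $\lambda$ yields
$$\sum_q\psi_{iq}^2\le8\vartheta^2N_i^*\,\mathrm{KL}\big(\mathrm{law}(x_i\mid R,\Pi)\,\big\|\,\mathrm{law}(x_i\mid R)\big).$$

For fixed $R$, the average of this divergence is the mutual information between $x_i$ and $\Pi$. Conditioning on the other agents' flips cannot decrease it, because they are independent of $x_i$. Given those flips, at most $2^B$ transcripts are possible, so the information is at most $B\log2$.

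Finally, $\mathbf EN_i^*\le\log\sum_q\mathbf Ee^{N_{iq}}\le\log M+2\nu$. Summing (6) over $q$ completes the proof. ∎

**The ring.** For an integer $1\le m\le\sqrt H$, put $\omega=\pi/(2m)$ and $f=m^2/H$. The ring has states $j\in\mathbb Z_{4m}$ and rewards $\sin\omega j$. The walk stays in place with probability $1-f$, and moves to $j\pm1$ with probability $f(1\pm\theta)/2$. Using $1/m\le\sin\omega\le2/m$ and $1-\cos\omega\le\omega^2/2$, we have
$$\alpha:=1-\gamma+\gamma f(1-\cos\omega)\in\Big[\frac1H,\frac3H\Big],\qquad b:=\gamma f\sin\omega\in\Big[\frac m{2H},\frac{2m}H\Big].\tag{7}$$
The vector $(e^{\mathrm i\omega j})_j$ is an eigenvector of $\mathrm{Id}-\gamma P$ with eigenvalue $\alpha-\mathrm ib\theta$. Hence the value at $j$ is the imaginary part of $e^{\mathrm i\omega j}/(\alpha-\mathrm ib\theta)$. For $\theta=0$, this is $\sin(\omega j)/\alpha$. For $0\le m\theta\le1/2$, the value at the origin is
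$$\frac{b\theta}{\alpha^2+b^2\theta^2}\ge\frac{Hm\theta}{20}.\tag{8}$$
The average of $\cos^2\omega j$ over the ring is $1/2$, so that of $|\cos\omega j|$ is at least $1/2$.

Our instances consist of as many disjoint rings as fit in the state space. Leftover states are absorbing and have reward zero. Whenever one ring fits, the rings cover at least half of the states.

### A.2 Proof of Theorem 1 and Corollary 1

We show by induction that $\|\overline Q_t-Q\|_\infty\le H2^{-t}$. This holds for $t=0$. Assume it for some $t<T$, and condition on earlier epochs and on the event of Lemma 3.

Since $D\ge\epsilon$ and $u\ge\epsilon$, we have $\Lambda\le8HuD/\epsilon$. Lemma 4 then gives
$$\operatorname{Var}(h_l)\le960\,D^2I_0\Big(1+\frac{J^2d}{k\kappa^2}\Big)\le\frac{N_1D^2}{64}.$$
By Chebyshev's inequality, a group average is within $D/4$ of $(\widehat G\,\mathbf Ev)_l$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-N_2/8}\le e^{-L}$.

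Clipping cannot increase the error. Together with (2), this gives $\|\overline Q_{t+1}-Q\|_\infty\le D/2$, except with total probability $9de^{-L}=\delta/T$ for the epoch. A union bound over epochs proves the accuracy claim.

The number of agents is $T(N_0\lceil d/k\rceil+N_1N_2)$. Since $I_0\ge H^2\kappa^3$,
$$N_0\lceil d/k\rceil\le CLI_0\big(1+d/(k\kappa^2)\big),$$
and the stated count follows. Choosing $k=\lfloor B/(C\log(dHK))\rfloor$ proves Theorem 1.

For the corollary, we use [2, Theorem 1], with rewards rescaled to $[0,1]$. It states that, for $\epsilon'\le1$, an optimal policy of the empirical MDP built from $CH^3\log(CdH/\delta)/\epsilon'^2$ samples per pair is $\epsilon'$-optimal with probability $1-\delta$.

Collect these samples as in Step 1, with $\epsilon'=g/2$, and let $\pi$ be a deterministic optimal policy of the empirical MDP. Then
$$Q^\star(s,\pi(s))\ge V^\pi(s)\ge V^\star(s)-g/2\quad\text{for all }s .$$
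Every action chosen by $\pi$ thus has gap zero, so $Q^\pi=Q^\star$. Now run Algorithm 1 for $\pi$. ∎

### A.3 Proof of Theorem 2

Use rings with parameter $m$, and give ring $q$ the drift $\theta_q\in\{0,\vartheta\}$, where $\vartheta=60\epsilon/(Hm)$. This is an instance of the coin experiment. The side information records which samples moved, and the directions of the moves are the flips. Here $\bar N=4mK$ and $\nu=4m^3K/H$. The assumption $\epsilon\le cu^2$ ensures that $\bar N\vartheta\le1/2$ and $m\vartheta\le1/2$.

The value at the origin of ring $q$ is $0$ under $\theta=0$. By (8), it is at least $3\epsilon$ under $\theta=\vartheta e_q$. A successful protocol distinguishes these cases, so their total variation distance is at least $1/2$. Pinsker's inequality gives
$$\mathrm{KL}(\mathbf P_0\|\mathbf P_{\vartheta e_q})\ge1/2\quad\text{for every ring }q .$$

First take $m=1$. The second claim of Lemma 5 gives $1/2\le I(4K/H)(60\epsilon/H)^2$, so $I\ge cI_0$. If $d<4\kappa$, this already proves the theorem.

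Otherwise take $m=\lfloor\kappa\rfloor\ge\kappa/2$. There are at least $d/(8m)$ rings, and $\nu\le4/u^2$. The first claim of Lemma 5 gives
$$\frac d{16m}\le CIB\,\frac{\epsilon^2}{H^2m^2}\cdot\frac{\log d}{u^2}.$$
Rearranging,
$$I\ge c\,\frac{dH^2u^2\kappa}{\epsilon^2B\log d}=c\,I_0\,\frac d{B\kappa^2\log d}.$$
Averaging the two lower bounds completes the proof. ∎

### A.4 Proof of Theorem 3

The $v_j$ are independent and centered, and the $\xi_j$ are independent given $v$. Hence the coordinates of $\mathcal C(v)$ are centered and uncorrelated, and
$$\operatorname{Var}\big((G\,\mathcal C(v))_l\big)=\sum_jG_{lj}^2\,\mathbf E[v_j^2/p_j].\tag{9}$$

*Upper bound.* Use (3) and (4) with $\widehat P=P$, $D=0$ and $\Lambda=4H$. The stated probabilities satisfy $w_j^2/p_j\le w_j^2+|w_j|\|w\|_1/k$. By independence,
$$\mathbf E[w_j^2/p_j]\le2\,\mathbf Ew_j^2+(d\Lambda/k)\,\mathbf E|w_j| .$$
Thus (9) is at most $\Lambda^2(2\kappa^3+\kappa^{3/2}d/k)$, as required.

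*Lower bound.* Use rings with zero drift and $m\le\sqrt{H/K}$, so that $f\le1/K$. Each ring is doubly stochastic. Its columns of $G$ therefore sum to $H$, and $\sum_lG_{lj}^2\ge H^2/(4m)$. On leftover states, $v_j=0$. Averaging (9) over $l$ gives
$$\Sigma^2(p)\ge\frac{H^2}{4md}\,\mathbf E\sum_j\frac{v_j^2}{p_j}.\tag{10}$$

Exactly one sample at $j$ moves with probability $Kf(1-f)^{K-1}\ge Kf/e$. In that case $v_j$ takes two equally likely values. By (7), they differ by
$$\frac{2\gamma\sin\omega\,|\cos\omega j|}{\alpha K}\ge\frac{H|\cos\omega j|}{3mK}.$$
It follows that
$$\mathbf E\|v\|_1\ge c\,dKf\,\frac H{mK},\qquad\mathbf E\|v\|_2^2\ge c\,dKf\,\frac{H^2}{m^2K^2}.$$

For $m=1$, (10) and $p_j\le1$ give $\Sigma^2(p)\ge cH^3/K$. For $m=\lfloor\sqrt{H/K}\rfloor$, we have $Kf\ge1/4$. Cauchy–Schwarz gives $\sum_jv_j^2/p_j\ge\|v\|_1^2/k$, so (10) and Jensen's inequality yield
$$\Sigma^2(p)\ge\frac{c\,dH^4}{km^3K^2}\ge c\,\frac{H^3}K\cdot\frac dk\sqrt{\frac KH}.$$
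The larger of the two bounds has the claimed order. ∎

### A.5 Proof of Theorem 4

Take $m=\lfloor\kappa^{3/2}\rfloor$ and $\vartheta=600\epsilon/(Hm)$. Let $S'$ be the number of states in rings. Sums below run over these states, and $\chi_j=|\cos\omega j|$ refers to the position of $j$ within its ring. Put $\Gamma=\sum_j\chi_j\ge S'/2$.

Every action at $j$ has reward $\sin\omega j$ and moves with probability $f$. Given a move, action $a$ goes in the direction $\operatorname{sign}(\cos\omega j)$ with probability $(1+\theta_{ja})/2$, where $\operatorname{sign}(0)=1$. There is now one coin per state-action pair, with $\bar N=K$ and $\nu=Kf\le1/u^2$. The assumption on $\epsilon$ ensures that $K\vartheta\le1/2$ and $Hf\vartheta=m^2\vartheta\le1/20$.

Draw $\theta$ independently across states. With probability $1/2$, all actions at $j$ have $\theta_{ja}=0$. Otherwise one uniformly chosen *planted* action has $\theta_{ja}=\vartheta$, and the others have $\theta_{ja}=0$.

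*A good policy finds many planted actions.* For a policy $\pi$, let $P^\pi$ and $G^\pi$ be its transition and Green matrices on the ring states. Let $\beta_j^\pi$ be the probability that it chooses the planted action at $j$, with $\beta_j^\pi=0$ if there is none. Put $\Phi(\pi)=\sum_j\chi_j\beta_j^\pi$.

Let $P^0$ be the transition matrix without drift, whose value is $V^0_j=\sin(\omega j)/\alpha$. Then
$$V^\pi-V^0=\gamma G^\pi(P^\pi-P^0)V^0=\frac{b\vartheta}\alpha\,G^\pi(\chi_j\beta_j^\pi)_j .$$
The column sums of $P^\pi$ lie in $[1-f\vartheta,1+f\vartheta]$. By the Neumann series, those of $G^\pi$ lie in $[20H/21,\,20H/19]$. Also $b\vartheta H/\alpha\ge100\epsilon$, by (7).

Let $\pi^+$ choose every planted action. If the output $\hat\pi$ is $\epsilon$-optimal, then summing $V^{\pi^+}-V^{\hat\pi}\le\epsilon\mathbf 1$ over states gives
$$\Phi(\hat\pi)\ge\tfrac{19}{21}\Phi(\pi^+)-S'/100 .$$
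For every $\theta$, this event has probability at least $3/4$. Since $\Phi\ge0$ and $\mathbf E\Phi(\pi^+)=\Gamma/2$,
$$\mathbf E\Phi(\hat\pi)\ge\tfrac{19}{56}\Gamma-S'/100 .\tag{11}$$

*Finding them requires information.* Let $t_j$ be the total variation distance between $\mathbf P_\theta$ and $\mathbf P_{\theta^{(j,a)}}$, averaged over uniform $a$ and over $\theta$ conditioned to have no planted action at $j$. Since $\sum_a\hat\pi(a\mid j)=1$, changing measure gives
$$\mathbf E\beta_j^{\hat\pi}\le\tfrac12\big(1/|\mathcal A|+t_j\big).$$
Hence $\mathbf E\Phi(\hat\pi)\le\Gamma/4+\frac12\sum_jt_j$. Comparing with (11),
$$\frac1{S'}\sum_jt_j\ge\frac5{56}-\frac1{50}>\frac1{15}.$$

By Pinsker's and Jensen's inequalities, the corresponding average of the divergences is at least $2/225$. Each conditioning event has probability $1/2$, so this average equals
$$\frac2{S'|\mathcal A|}\,\mathbf E_\theta\sum_{j\text{ unplanted}}\ \sum_a\mathrm{KL}\big(\mathbf P_\theta\,\big\|\,\mathbf P_{\theta^{(j,a)}}\big).$$
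By the two claims of Lemma 5 and $S'|\mathcal A|\ge d/2$, it is at most
$$CI\,\frac{\vartheta^2}{u^2}\min\Big\{1,\frac{B\log d}d\Big\}.$$
Finally, $m^2\ge\kappa^3/4$ gives $\vartheta^2/u^2\le C/I_0$. Therefore $I\ge cI_0\max\{1,\,d/(B\log d)\}$, which proves the theorem. ∎
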